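# WORST-CASE CONVERGENCE RATES OF BOX-RELAXED PROXIMAL ALTERNATING MAXIMIZATION FOR L1-PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ℓ₁-PCA problem becomes bilinear once each absolute value is written as a maximum over $\{-1,1\}$ or over $[-1,1]$. The first formulation is known to have Kurdyka-Łojasiewicz (KŁ) exponent $1/2$. We ask whether anything is lost by using the second, as the accelerated proximal alternating maximization (APAM) method does. The answer depends on the number $K$ of components. For $K=1$, the exponent remains $1/2$ and APAM converges linearly. For $K=2$, the worst-case exponent is exactly $3/4$ and the worst-case error after $k$ iterations has order $k^{-1/2}$. For each fixed $K\ge3$, the worst-case rate is $k^{-1/D^{\Theta(1)}}$ in dimension $D$, so no polynomial rate holds in all dimensions. The lower bounds come from actual runs of the method, with or without extrapolation.

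**Index Terms—** ℓ₁-PCA, box relaxation, proximal alternating maximization, Kurdyka-Łojasiewicz exponent, convergence rate

## 1. INTRODUCTION

Principal component analysis (PCA) summarizes samples $x_1,\dots,x_N\in\mathbb R^D$ by $K$ orthonormal directions. To reduce the influence of outliers, one can measure the spread of the projected samples in the entrywise ℓ₁-norm. With $X=[x_1,\dots,x_N]$, this gives the *ℓ₁-PCA* problem

$$\max_{B\in\mathcal B}\|X^TB\|_1,\qquad \mathcal B=\{B\in\mathbb R^{D\times K}:B^TB=I\}.\tag{1.1}$$

The problem is NP-hard [14], and large instances are usually handled by first-order methods such as those of Kwak [11] and Nie *et al.* [15]. Wang, Liu, and So [18] wrote the objective as the maximum of $\langle A,X^TB\rangle$ over the box $[-1,1]^{N\times K}$ and added extrapolation to the proximal alternating scheme of [2]. They showed that the resulting method, APAM, converges to a critical point, and left its rate open.

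Later, the same authors [19] replaced the box by its vertex set $\{-1,1\}^{N\times K}$. They proved that both this sign formulation and (1.1) have KŁ exponent $1/2$, and that the corresponding method converges linearly. Criticality of its limit for (1.1) is guaranteed under an additional step-size condition. Yang [20] obtained finite-step convergence results for that method and for the method of [15]. These analyses use the finiteness of the set of sign matrices and do not cover the box.

Since the objective is linear in $A$, the two formulations look interchangeable. In this work, we ask whether relaxing the signs has a cost, and we show that it does exactly when $K\ge2$. Theorems 3.7 and 4.4 give the following worst cases over all data matrices with $D$ rows.

| Components | KŁ exponent with the box | Error of APAM |
|---|---|---|
| $K=1$ | $1/2$ | geometric |
| $K=2$, $D\ge3$ | $3/4$ | $k^{-1/2}$ |
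| $K\ge3$, $D\ge K+18$ | $1-1/m$, with $2\lfloor (D-K)/9\rfloor\le m\le D^{O(K^4)}$ | $k^{-1/D^{\Theta(1)}}$ for fixed $K$ |

The change at $K=3$ comes from the Lagrange multiplier of the constraint $B^TB=I$. It is always positive semidefinite when $K\le2$, but can be indefinite when $K\ge3$.

Existing results on KŁ exponents do not yield these bounds. Yu *et al.* [21] showed that an exponent passes from a lifted function to the function obtained by minimizing out a block, whereas our question concerns the opposite direction. The general estimate of D'Acunto and Kurdyka [7] is exponentially close to $1$ in the number of variables. The exponent is $1/2$ for the homogeneous quadratic problems on $\mathcal B$ studied in [13], and $3/4$ for general quadratics on a sphere [9]; see [6] for piecewise linear-quadratic functions on a sphere. Moreover, a lower bound on an exponent does not by itself produce a slow run of an algorithm.

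We write $\|\cdot\|$ for the Frobenius norm, $L$ for the spectral norm of $X$, $\mathbb S^K$ for the symmetric $K\times K$ matrices, and $\operatorname{sym}M=(M+M^T)/2$. The columns of $B$ are $b_j$, and $\delta_{\mathcal C}$ is the indicator function of a set $\mathcal C$. The relations $\lesssim$ and $\asymp$ hide positive constants that may depend on the instance and the run. The constant in $O(K^4)$ is absolute.

## 2. APAM AND ITS CRITICAL POINTS

Let $\mathcal A=[-1,1]^{N\times K}$, $H(A,B)=\langle A,X^TB\rangle$, and $\Psi=-H+\delta_{\mathcal A}+\delta_{\mathcal B}$. Given $\alpha,\beta>0$, $\theta\in[0,1]$, $A^0\in\mathcal A$, and $B^{-1}=B^0\in\mathcal B$, APAM computes

$$\begin{aligned}Y^k&=B^k+\theta(B^k-B^{k-1}),\\ A^{k+1}&=\Pi_{\mathcal A}(A^k+\alpha X^TY^k),\\ B^{k+1}&\in\Pi_{\mathcal B}(B^k+\beta XA^{k+1}),\end{aligned}\tag{2.1}$$

where $\Pi$ denotes projection. Thus $B^{k+1}$ is a polar factor. We call the parameters *admissible* if

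$$\alpha\beta\theta^2L^2<2.$$

This includes the range $\alpha L\theta<1$, $\beta L\theta\le1$ analyzed in [18], and all step sizes when $\theta=0$.

The normal space of $\mathcal B$ at $B$ is $\{BT:T\in\mathbb S^K\}$. Hence $(A^*,B^*)\in\mathcal A\times\mathcal B$ is critical for $\Psi$ if and only if

$$A^*_{ij}\,x_i^Tb_j^*=|x_i^Tb_j^*|\ \text{ for all }i,j,\qquad XA^*=B^*S\ \text{ for some }S\in\mathbb S^K.\tag{2.2}$$

We call $S$ the *multiplier*. Since $S_{jl}=\sum_i(x_i^Tb^*_j)A^*_{il}$,

$$|S_{jl}|\le S_{jj}=\|X^Tb_j^*\|_1.\tag{2.3}$$

In particular, $S\succeq0$ when $K\le2$.

For $m\ge2$, we say that $f$ has *order $m$* at $z^*$ if

$$|f(z)-f(z^*)|^{1-1/m}\lesssim\operatorname{dist}(0,\partial f(z))$$

for all $z\in\operatorname{dom}f$ near $z^*$, where $\partial$ is the limiting subdifferential. This is the two-sided KŁ inequality with exponent $1-1/m$. Order $m$ implies every larger order.

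## 3. CONVERGENCE RATE ANALYSIS OF APAM

Fix admissible parameters and $\gamma\in(\alpha\theta^2L^2/2,\,1/\beta)$. We use the Lyapunov function of [18],

$$\Theta(A,B,B')=\Psi(A,B)+\tfrac\gamma2\|B-B'\|^2,$$

and write $C^k=(A^k,B^k,B^{k-1})$. The first two lemmas follow [18] and [1, 12], respectively. We prove them for our parameter range.

**Lemma 3.1 (Descent and Relative Error).** *There are $\rho_1,\rho_2>0$ such that every step $C\mapsto C^+$ satisfies*

$$\Theta(C^+)\le\Theta(C)-\rho_1\|C^+-C\|^2,\qquad \operatorname{dist}(0,\partial\Theta(C^+))\le\rho_2\|C^+-C\|.$$

*The same holds if $\mathcal A$ is replaced throughout by an affine subspace.*

*Proof.* Put $a=\|A^+-A\|$ and $b=\|B-B'\|$. The two projections give $\langle A^+-A,X^TY\rangle\ge a^2/\alpha$ and $H(A^+,B^+)-H(A^+,B)\ge\|B^+-B\|^2/(2\beta)$. Therefore

$$\Theta(C)-\Theta(C^+)\ge\frac{a^2}{\alpha}-\theta Lab+\frac{\gamma b^2}2+\frac{1/\beta-\gamma}{2}\|B^+-B\|^2,$$

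and the right side is positive definite by the choice of $\gamma$. The optimality conditions of the projections show that $\partial\Theta(C^+)$ contains

$$\big(X^T(Y-B^+)-(A^+-A)/\alpha,\ (\gamma-1/\beta)(B^+-B),\ -\gamma(B^+-B)\big).\qquad\square$$

**Lemma 3.2 (From Orders to Rates).** *The iterates converge to a critical point of $\Psi$. If $\Psi$ has order $m$ there, their distance to it decays geometrically when $m=2$ and is $O(k^{-1/(m-2)})$ when $m>2$.*

*Proof.* The iterates are bounded, and $\Theta$ is semialgebraic and continuous on its closed domain. Under these conditions, the inequalities of Lemma 3.1 imply convergence to a critical point $(A^*,B^*,B^*)$ of $\Theta$ [3, Theorem 2.9]. Both $\|B-B'\|$ and $\operatorname{dist}(0,\partial\Psi(A,B))$ are $\lesssim\operatorname{dist}(0,\partial\Theta(A,B,B'))$. Thus $(A^*,B^*)$ is critical for $\Psi$, and $\Theta$ inherits order $m$. The gaps $e_k=\Theta(C^k)-\Psi(A^*,B^*)\ge0$ eventually satisfy

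$$e_k-e_{k+1}\gtrsim e_{k+1}^{2-2/m}.\tag{3.1}$$

For $m=2$, the gaps and hence the step lengths decay geometrically. For $m>2$, each step increases $e_k^{2/m-1}$ by at least a fixed amount while the gaps are positive, as one sees by separating the cases $e_{k+1}\le e_k/2$ and $e_{k+1}>e_k/2$. Hence $e_k=O(k^{-m/(m-2)})$. By Cauchy–Schwarz,

$$\sum_{j=k}^{2k-1}\|C^{j+1}-C^j\|\le\sqrt{ke_k/\rho_1}=O(k^{-1/(m-2)}).$$

Summing over dyadic intervals completes the proof. $\square$

We will repeatedly eliminate nondegenerate variables. This is the classical Lyapunov–Schmidt reduction; see [8] for its relation to gradient inequalities.

**Lemma 3.3 (Reduction).** *Let $f$ be analytic near $0$, with $f(0)=0$ and $\nabla f(0)=0$. Let $\mathcal K$ be a subspace such that the Hessian form at $0$ is nondegenerate on $\mathcal K^\perp$. For small $z\in\mathcal K$, let $y(z)\in\mathcal K^\perp$ be the stationary point near $0$ of $y\mapsto f(z+y)$, and put $\tilde f(z)=f(z+y(z))$. Then*

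$$|f(z+y)-\tilde f(z)|\lesssim\|\nabla f(z+y)\|^2,\qquad\|\nabla\tilde f(z)\|\lesssim\|\nabla f(z+y)\|\tag{3.2}$$

*for small $z\in\mathcal K$ and $y\in\mathcal K^\perp$. Consequently, every order of $\tilde f$ is an order of $f$. If $f$ has a manifold of critical points through $0$ of dimension $\dim\mathcal K$, then $f$ has order $2$.*

*Proof.* The implicit function theorem gives an analytic $y(z)$ with $\|y-y(z)\|\lesssim\|\nabla f(z+y)\|$. Taylor expansion about $y(z)$ and the identity $\nabla\tilde f(z)=\nabla f(z+y(z))$ give (3.2). A critical manifold of dimension $\dim\mathcal K$ fills the graph of $y$ near $0$, so in that case $\tilde f\equiv0$. $\square$

The reduction preserves the nullity of the Hessian, since it replaces the Hessian by a Schur complement. It also preserves analytic dependence on parameters.

Now fix a critical point $(A^*,B^*)$ with multiplier $S$. Consider a face of $\mathcal A$ that contains $A^*$, and let $\mathcal F$ index its free entries. Call the face *tied* if $x_i^Tb_j^*=0$ for all $(i,j)\in\mathcal F$. For a tied face, set

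$$W_j=\operatorname{span}\{x_i:(i,j)\in\mathcal F\},\qquad V_j=W_j^\perp,$$

so that $b_j^*\in V_j$. Let $\mathcal W$ and $\mathcal V$ consist of the matrices whose $j$th columns lie in $W_j$ and $V_j$, respectively, and let $P$ be the projector onto $\mathcal V$. Put

$$Q(\Delta)=\operatorname{sym}(B^{*T}\Delta)+\tfrac12\Delta^T\Delta,$$

which vanishes exactly when $B^*+\Delta\in\mathcal B$. The *model* of the face is the polynomial

$$\Phi(\Delta,T)=\tfrac12\langle S,\Delta^T\Delta\rangle+\langle T,Q(\Delta)\rangle,\qquad(\Delta,T)\in\mathcal V\times\mathbb S^K.\tag{3.3}$$

Its gradient is $\big(P(\Delta S+(B^*+\Delta)T),\,Q(\Delta)\big)$. The kernel of its Hessian at $0$ is therefore given by

$$P(\Delta S+B^*T)=0,\qquad\operatorname{sym}(B^{*T}\Delta)=0.\tag{3.4}$$

**Lemma 3.4 (Relationship between $\Psi$ and $\Phi$).** *If the model of every tied face has order $m$ at $0$, then $\Psi$ has order $m$ at $(A^*,B^*)$.*

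*Proof.* Each $A\in\mathcal A$ near $A^*$ lies in the relative interior of a face containing $A^*$, so we may treat these finitely many faces separately. On such a relative interior, $\operatorname{dist}(0,\partial\Psi(A,B))$ bounds both $|x_i^Tb_j|$ for $(i,j)\in\mathcal F$ and the component of $XA$ tangent to $\mathcal B$ at $B$. If the face is not tied, this distance is locally bounded away from zero.

On a tied face, write $XA=B^*S+w$ with $w\in\mathcal W$, and $B=B^*+\Delta$. Since $Q(\Delta)=0$ and $\langle w,B^*\rangle=0$, the gap $H(A^*,B^*)-H(A,B)$ equals

$$\mathcal L(w,\Delta,T):=\tfrac12\langle S,\Delta^T\Delta\rangle+\langle T,Q(\Delta)\rangle-\langle w,\Delta\rangle\tag{3.5}$$

for every $T$. Regard $\mathcal L$ as a function on $\mathcal W\times\mathbb R^{D\times K}\times\mathbb S^K$. Its Hessian in $w$ and $(I-P)\Delta$ has the nonsingular form $\begin{bmatrix}0&-I\\-I&*\end{bmatrix}$. Eliminating these variables forces $(I-P)\Delta=0$ and leaves $\Phi$. Hence $\mathcal L$ has order $m$.

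Choose $T=\operatorname{sym}(B^TXA)-S$, which is small. Then $\nabla_T\mathcal L=0$, and $-\nabla_\Delta\mathcal L$ is the tangent component of $XA$. Also, $\nabla_w\mathcal L=-(I-P)B$ has norm $\lesssim\max_{\mathcal F}|x_i^Tb_j|$. Thus $\|\nabla\mathcal L\|\lesssim\operatorname{dist}(0,\partial\Psi(A,B))$. $\square$

**Lemma 3.5 (Semidefinite Multipliers).** *The model has order $2$ if $S\succ0$ or $S=0$. It has order $4$ whenever $K=2$.*

*Proof.* In all these cases $S\succeq0$. Pairing the first equation of (3.4) with $\Delta$ gives $\Delta S=0$. The kernel is thus $\mathcal K=\mathcal N\times\mathcal T$, where

$$\mathcal N=\{\Delta\in\mathcal V:\Delta S=0,\ \operatorname{sym}(B^{*T}\Delta)=0\},\qquad\mathcal T=\{T:P(B^*T)=0\}.$$

We reduce $\Phi$ to $\mathcal K$. Note that $\mathcal T=0$ if and only if the linear part of $Q$ maps $\mathcal V$ onto $\mathbb S^K$.

If $\mathcal N=0$, then $\mathcal K$ consists of critical points and $\Phi$ has order $2$. This covers $S\succ0$. If $S=0$, then $X^TB^*=0$ by (2.3). Hence $B^*T\in\mathcal V$ for every $T$, and $\mathcal T=0$. Near $0$, the set $\{\Delta\in\mathcal V:Q(\Delta)=0\}\times\{0\}$ is then a critical manifold of dimension $\dim\mathcal K$, so the order is again $2$.

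There remains the case $K=2$, $\operatorname{rank}S=1$, $\mathcal N\ne0$. Let the unit vector $\nu$ span $\ker S$. Then $\mathcal N=\{u\nu^T:u\in U\}$ for a subspace $U$, and on $\mathcal K$ we have

$$\Phi(u\nu^T,T)=\tfrac12\|u\|^2\nu^TT\nu,\qquad\nabla\Phi(u\nu^T,T)=\big(P(u\nu^TT),\ \tfrac12\|u\|^2\nu\nu^T\big).\tag{3.6}$$

*Case 1: $\mathcal T\neq0$.* For $T\in\mathcal T$, the $j$th column of $B^*T$ lies in $W_j\perp b_j^*$, so $T_{jj}=0$. Thus $\mathcal T$ is the line of off-diagonal matrices, with $b_2^*\in W_1$ and $b_1^*\in W_2$. Both columns of $B^*$ lie in the span of the samples, so $S_{11},S_{22}>0$. Hence $\nu_1\nu_2\ne0$, and $t=\nu^TT\nu/2$ is a coordinate on $\mathcal T$. By (3.2) and (3.6),

$$\tilde\Phi(u,t)=t\|u\|^2+O\big(\|u\|^2(t^2+\|u\|^2)\big).$$

The remainder is analytic, so each of its monomials has degree at least $2$ in $u$ and total degree at least $4$. It follows that

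$$\partial_t\tilde\Phi=(1+o(1))\|u\|^2,\qquad\nabla_u\tilde\Phi=2tu+O\big(\|u\|(t^2+\|u\|^2)\big).$$

Therefore $\|\nabla\tilde\Phi\|\gtrsim\|u\|(|t|+\|u\|)\gtrsim|\tilde\Phi|^{2/3}$, which is order $3$.

*Case 2: $\mathcal T=0$.* The convex quadratic program

$$c=\min\big\{\tfrac12\langle S,\Delta^T\Delta\rangle:\Delta\in\mathcal V,\ \operatorname{sym}(B^{*T}\Delta)=-\tfrac12\nu\nu^T\big\}$$

is feasible. Choose a minimizer $\bar\Delta\perp\mathcal N$ and a multiplier $\bar T$, so that $P(\bar\Delta S+B^*\bar T)=0$. At the point $(u\nu^T+\|u\|^2\bar\Delta,\ \|u\|^2\bar T)$, substitution gives $\nabla\Phi=O(\|u\|^3)$ and $\Phi=c\|u\|^4+O(\|u\|^5)$. By (3.2),

$$\tilde\Phi(u)=c\|u\|^4+O(\|u\|^5).$$

If $c>0$, then $\|\nabla\tilde\Phi\|\gtrsim\|u\|^3$, which gives order $4$. If $c=0$, then $\bar\Delta=\bar u\nu^T$ for some $\bar u$, and

$$Q\big((u+s\bar u)\nu^T\big)=\tfrac12\big(\|u+s\bar u\|^2-s\big)\nu\nu^T.$$

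This vanishes for an analytic function $s=s(u)$ with $s(0)=0$. The points $((u+s(u)\bar u)\nu^T,0)$ form a critical manifold of dimension $\dim\mathcal K$, so the order is $2$. $\square$

For general $K$, we use the fact that $\Phi$ is quadratic once the few entries of $T$ are fixed. Similar reductions in the number of variables appear in [10, 16], and the use of quantifier elimination to bound Łojasiewicz exponents goes back to [17].

**Lemma 3.6 (Arbitrary Multipliers).** *For $K\ge3$, the model has order $D^{O(K^4)}$.*

*Proof.* Let $d=\dim\mathcal V\le DK$ and $r=K(K+1)/2$. Introduce $\Delta_1,\dots,\Delta_d\in\mathcal V$ and put

$$\hat\Phi=\Phi(\Delta,T)+\tfrac12\sum_{i=1}^d\langle S+T,\Delta_i^T\Delta_i\rangle.$$

Setting every $\Delta_i=0$ shows that an order of $\hat\Phi$ is an order of $\Phi$. Identify $\mathcal V$ isometrically with $\mathbb R^d$. The matrix

$$Z=\begin{bmatrix}1&\Delta^T\\\Delta&\Delta\Delta^T+\sum_i\Delta_i\Delta_i^T\end{bmatrix}$$

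ranges over all positive semidefinite matrices with $Z_{00}=1$. Consider the following $r+4$ quantities: $Z_{00}$, $\operatorname{tr}Z$, $\hat\Phi$, the $r$ coordinates of $\nabla_T\hat\Phi$, and the squared norm of the rest of $\nabla\hat\Phi$. Each equals $\langle N_j(T),Z\rangle$ for a symmetric matrix $N_j(T)$ whose entries have degree at most $2$.

By the bipolar theorem, a vector $v$ equals $(\langle N_j(T),Z\rangle)_j$ for some $Z\succeq0$ with $\operatorname{tr}Z\le2$ if and only if

$$\forall y\in\mathbb R^{r+4}:\quad I-\sum_jy_jN_j(T)\succeq0\ \Longrightarrow\ y^Tv\le2.$$

Semidefiniteness is a sign condition on the coefficients of the characteristic polynomial, which have degree at most $3(d+1)$ in $(y,T)$.

Choose $\rho\in(0,1)$ so small that Łojasiewicz's inequality for $\hat\Phi$ holds, with some exponent below $1$, on $\Omega=\{\operatorname{tr}Z\le1+\rho,\ \|T\|^2\le\rho\}$. Let $\Sigma\subset\mathbb R^2$ be the image of $\Omega$ under $(\hat\Phi^2,\|\nabla\hat\Phi\|^2)$. By the above, $\Sigma$ is defined by a formula $\exists(T,v)\,\forall y$ with two blocks of $O(K^2)$ variables and degrees $O(DK)$. Eliminating two blocks of sizes $k_1,k_2$ from a formula of degree $g$ yields polynomials of degree $g^{O(k_1k_2)}$ [4, Theorem 14.16]. Hence $\Sigma$ has a quantifier-free description of degree at most $m=D^{O(K^4)}$.

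For small $s>0$, let $\mu(s)=\min\{t:(s,t)\in\Sigma\}$. This function is positive and semialgebraic, so $\mu(s)\asymp s^\eta$ for some $\eta$, and $\eta<1$ by the choice of $\rho$. Its graph lies in the boundary of $\Sigma$. Near $s=0$, it therefore lies in the zero set of a nonzero polynomial of degree at most $m$. Two distinct monomials of this polynomial must have the same order in $s$ along the graph. Thus $\eta$ is rational with denominator at most $m$, and $\eta\le1-1/m$. $\square$

Lemmas 3.2 and 3.4–3.6 now give the upper bounds.

**Theorem 3.7.** *For every $X$, the function $\Psi$ has order $m$ at each critical point, where*

1. *$m=2$ if $K=1$ or the multiplier is positive definite;*
2. *$m=4$ if $K=2$;*
3. *$m=D^{O(K^4)}$ if $K\ge3$, independently of $N$.*

*With admissible parameters, APAM converges to a critical point from every initial point. Its rate is linear in the first case, $O(k^{-1/2})$ in the second, and $O(k^{-1/D^{O(K^4)}})$ in the third.*

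## 4. LOWER BOUNDS

In this section, we first show that a suitably flat curve through a critical point produces a slow run. We then construct such curves.

### 4.1. From Flat Curves to Slow Runs

Given a critical point, let $\mathcal F=\{(i,j):x_i^Tb_j^*=0\}$, and let $\mathcal A'$ be the affine space of matrices that agree with $A^*$ outside $\mathcal F$. Write $\psi$ for the restriction of $H(A^*,B^*)-H$ to the manifold $\mathcal A'\times\mathcal B$.

For an integer $m\ge4$, call the critical point *$m$-flat* if the Hessian of $\psi$ there has nullity one and there is an analytic curve $(A(\tau),B(\tau))$ in $\mathcal A'\times\mathcal B$, passing through it at $\tau=0$, along which

$$\begin{gathered}\psi=c\tau^m+O(\tau^{m+1}),\qquad\nabla\psi=O(\tau^{m-1}),\qquad\dot B(0)\neq0,\\|A_{ij}(\tau)|\le1-c'\tau^2\quad\text{for }(i,j)\in\mathcal F,\end{gathered}\tag{4.1}$$

for some $c,c'>0$.

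The next proof adapts the fixed-point method of center manifold theory [5]. It must also respect the box and the initialization $B^{-1}=B^0$.

**Lemma 4.1 (Slow Runs).** *Suppose that $(A^*,B^*)$ is $m$-flat, the parameters are admissible, and $I+\beta S\succ0$. Then some run of APAM converges to $(A^*,B^*)$ with $\|B^k-B^*\|\asymp k^{-1/(m-2)}$.*

*Proof.* Replace $\mathcal A$ by $\mathcal A'$ in (2.1) and in $\Theta$, and let $F$ be the resulting map on $\mathcal A'\times\mathcal B\times\mathcal B$. Since $B^*+\beta XA^*=B^*(I+\beta S)$, this map fixes $C^*=(A^*,B^*,B^*)$ and is analytic nearby. Entries of $X^TB^*$ outside $\mathcal F$ are nonzero. Hence, near $C^*$, a step of $F$ is a step of APAM whenever the entries in $\mathcal F$ remain in $[-1,1]$.

Take analytic coordinates centered at $C^*$, using the same chart for $B$ and $B'$, and normalize $\Theta(C^*)=0$. Put $C(\tau)=(A(\tau),B(\tau),B(\tau))$. Along this curve, (4.1) gives $A^+-A=O(\tau^{m-1})$ and $XA=B\operatorname{sym}(B^TXA)+O(\tau^{m-1})$. Thus

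$$F(C(\tau))-C(\tau)=O(\tau^{m-1}),\qquad\nabla\Theta(C(\tau))=O(\tau^{m-1}).\tag{4.2}$$

*Step 1: the linearization.* Let $M$ be the derivative of $F$ at $0$, and let $q$ be the Hessian form of $\Theta$. The form $q$ is that of $\psi$ plus $\gamma\|\delta B-\delta B'\|^2$, so it has nullity one. By (4.2), the vector $e=\dot C(0)$ spans its kernel and $Me=e$. Linearizing Lemma 3.1 gives

$$q(v)-q(Mv)\gtrsim\|Mv-v\|^2,\qquad\|\nabla q(Mv)\|\lesssim\|Mv-v\|.$$

The second inequality shows that every fixed vector of $M$ is a multiple of $e$. The first excludes $Mv=v+e$. Applied to real and imaginary parts, it also excludes every other eigenvalue of modulus one. The space therefore splits into invariant subspaces $\mathbb Re\oplus E_s\oplus E_u$, with norms in which $M|_{E_s}$ and $(M|_{E_u})^{-1}$ are strict contractions.

Iterating the first inequality forward on $E_s$ and backward on $E_u$ shows that $q\ge0$ on $\mathbb Re\oplus E_s$ and $q<0$ on $E_u\setminus\{0\}$. The map $(\delta A,\delta B,\delta B')\mapsto(\delta A,\delta B,\delta B)$ does not increase $q$. It therefore sends $E_u$ injectively onto a complement of $\mathbb Re\oplus E_s$ that lies in $\mathcal D=\{\delta B=\delta B'\}$. Since $e\in\mathcal D$, there is a linear map $\Gamma:E_u\to E_s$ with $u+\Gamma u\in\mathcal D$ for all $u$. Rescale the norm on $E_s$ so that $\|\Gamma u\|\le\|u\|$.

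*Step 2: an orbit near the curve.* In the coordinates $C=C(\tau)+s+u$, with $s\in E_s$ and $u\in E_u$, the map $F$ reads

$$\tau^+=\tau+R_c,\qquad s^+=Ms+R_s,\qquad u^+=Mu+R_u.$$

By (4.2), each remainder is $O(|\tau|^{m-1}+|\tau|h+h^2)$, where $h=\|s\|+\|u\|$. Put $p=m-3/2$ and

$$\mathcal R=\{0<\tau\le2\tau_0,\ \|s\|\le\tau^p,\ \|u\|\le\tau^p\}.$$

Uniformly on $\mathcal R$ as $\tau_0\to0$,

$$R_c,R_s,R_u=O(\tau^{m-1}),\qquad\Theta=(c+o(1))\tau^m,\qquad\partial_\tau\Theta=(cm+o(1))\tau^{m-1}.\tag{4.3}$$

Indeed, moving off the curve changes $\Theta$ by $O(\tau^{m-1}h+h^2)$. It changes $\partial_\tau\Theta$ by $O(\tau h+h^2)$, because $e$ is in the kernel of $q$.

Fix a small $\tau_0>0$. Given a sequence $\omega=(\omega_k)_{k\ge0}$ in the closed unit ball of $E_u$, define

$$u_k=\tau_k^p\omega_k,\quad s_0=\Gamma u_0,\quad\tau_{k+1}=\min\{\tau_k+R_c^k,\,2\tau_0\},\quad s_{k+1}=Ms_k+R_s^k,$$

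where the remainders are evaluated at $(\tau_k,s_k,u_k)$. They are $o(\tau_k^p)$, and $\tau_{k+1}/\tau_k=1+o(1)$. By induction, all these points lie in $\mathcal R$. For the same reason, the vectors

$$\omega_k^+=\tau_k^{-p}(M|_{E_u})^{-1}(u_{k+1}-R_u^k)$$

lie in the unit ball. The map $\omega\mapsto\omega^+$ is continuous in the product topology, so it has a fixed point by the Schauder–Tychonoff theorem. At this fixed point, $u_{k+1}=Mu_k+R_u^k$ for all $k$.

If the first $k$ steps are steps of $F$, then descent and (4.3) give $\tau_k\le(1+o(1))\tau_0$. The cutoff at $2\tau_0$ is then inactive in the next step as well. Hence the entire sequence is an orbit of $F$. It starts in $\mathcal D$, so $B^{-1}=B^0$. Since $p>2$, the last condition of (4.1) keeps the entries in $\mathcal F$ inside $(-1,1)$. The orbit is thus a run of APAM.

*Step 3: the rate.* From $|\tau_{k+1}-\tau_k|\lesssim\tau_k^{m-1}$ we obtain $\tau_k^{2-m}=O(k)$. Conversely, (4.3) gives $\|\nabla\Theta\|\gtrsim\Theta^{1-1/m}$ on $\mathcal R$. Thus (3.1) holds, and $\tau_k^m=O(k^{-m/(m-2)})$. Finally, $\|B^k-B^*\|\asymp\tau_k$ because $\dot B(0)\ne0$. $\square$

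### 4.2. Two Components

**Lemma 4.2 (A Quartic Critical Point).** *Let $K=2$ and*

$$X=\begin{bmatrix}0&2&2\\2&1&1\\0&1&-1\end{bmatrix}.\tag{4.4}$$

*The all-ones matrix $A^*$ and $B^*=[e_1,e_2]$ form a $4$-flat critical point with $S\succeq0$.*

*Proof.* The $(1,1)$ entry of $X^TB^*$ is zero and the others are positive. Both columns of $XA^*$ equal $4g$, where $g=(1,1,0)^T$. Thus (2.2) holds with every entry of $S$ equal to $4$.

Write $A_{11}=1-\lambda$, $b_1=(\sqrt{1-y^2-\tau^2},\,y,\,\tau)^T$, and $t=g^Tb_1$. Let $\varphi$ be the angle in $b_1^\perp$ from the projection of $g$ to $b_2$. In the coordinates $(\lambda,y,\varphi,\tau)$,

$$\psi=8+2\lambda y-4t-4\sqrt{2-t^2}\cos\varphi.$$

The function $f(t)=t+\sqrt{2-t^2}$ equals $2-(t-1)^2+O(|t-1|^3)$. The quadratic part of $\psi$ is therefore $2\lambda y+4y^2+2\varphi^2$, which has nullity one. The derivatives in $\lambda,y,\varphi$ vanish on the curve

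$$y=\varphi=0,\qquad\lambda=2f'\big(\sqrt{1-\tau^2}\big)=2\tau^2+O(\tau^4).$$

Along it, $\psi=\tau^4+O(\tau^6)$, and (4.1) follows. $\square$

### 4.3. Three or More Components

With an indefinite multiplier, different groups of coordinates can contribute to the reduced model with opposite signs. We use this to cancel any prescribed number of Taylor coefficients.

**Lemma 4.3 (Arbitrarily Flat Critical Points).** *For $K\ge3$, $n\ge2$, and $D=9n+K$, there is a data matrix with a $2n$-flat critical point whose multiplier has smallest eigenvalue $-1/2$.*

*Proof.* We first design $(B^*,S,\mathcal V)$ and then find data that produce it.

*Step 1: the model.* Put $\sigma=3/4$ and define, in $\mathbb S^K$,

$$S=I-\sigma\sum_{j,l\le3,\ j\ne l}e_je_l^T,\qquad E=e_1(e_2-e_3)^T+(e_2-e_3)e_1^T.$$

The smallest eigenvalue of $S$ is $1-2\sigma=-1/2$. For $r_1,\dots,r_n\in(2/3,1)$, let

$$\chi_i=\frac{(2\sigma r_i-1)(1+\sigma r_i)}{1-\sigma r_i}>0,\qquad\kappa_i=\frac{2r_i^2}{\chi_i(1+\sigma r_i)}.$$

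Since $\kappa_i\to\infty$ as $r_i\downarrow2/3$, we can make the $\kappa_i$ distinct.

Split $\mathbb R^D$ orthogonally into $\mathbb R^K$ and $3n$ copies of $\mathbb R^3$, indexed by $(i,h)$ with $i\le n$ and $h\le3$. In copy $(i,h)$, choose unit vectors $v_1^{ih},v_2^{ih},v_3^{ih}$ with pairwise inner products $r_i$. Set

$$V_1=\operatorname{span}\{e_1,\ e_2+e_3,\ \text{all }v_1^{ih}\},\qquad V_j=\operatorname{span}\{e_2,\ e_3,\ \text{all }v_j^{ih}\}\quad(j=2,3).$$

Given weights $a_{ih}>0$ with $a_{i2}=a_{i3}$, and a small $\varepsilon>0$, put

$$b_j^*=\zeta_je_j+\sum_i\sqrt{\varepsilon a_{ij}}\;v_j^{ij},\qquad\zeta_j=\Big(1-\varepsilon\sum_ia_{ij}\Big)^{1/2}\qquad(j\le3).$$

For $j>3$, put $V_j=\mathbb R^D$, $b_j^*=e_j$, and $\zeta_j=1$. Then $B^*\in\mathcal B\cap\mathcal V$.

The model $\Phi=\frac12\langle S+T,\Delta^T\Delta\rangle+\langle B^*T,\Delta\rangle$ has one term for each summand of $\mathbb R^D$, and these terms interact only through $T$. In copy $(i,h)$, the first three columns of $\Delta$ are $y_jv_j^{ih}$ for some $y\in\mathbb R^3$. At $T=\tau E$, the other columns contribute half their squared norm, and the first three contribute

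$$\tfrac12y^TG_i(\tau)y+\sqrt{\varepsilon a_{ih}}\,\tau r_i\,e_h^TEy.$$

Here $E$ is restricted to $\mathbb R^3$. In the basis $e_1,(e_2+e_3)/\sqrt2,(e_2-e_3)/\sqrt2$,

$$G_i(\tau)=\begin{bmatrix}1&-\sqrt2\sigma r_i&\sqrt2r_i\tau\\-\sqrt2\sigma r_i&1-\sigma r_i&0\\\sqrt2r_i\tau&0&1+\sigma r_i\end{bmatrix}.$$

Eliminating the middle coordinate replaces the first diagonal entry by $-\chi_i$. In particular, $G_i(0)$ is invertible. Eliminating the whole copy therefore leaves $\varepsilon a_{ih}g_{ih}(T)$, where $g_{ih}=O(\|T\|^2)$ is analytic and independent of $\varepsilon$ and $a$. Inverting the $2\times2$ Schur complement gives

$$g_{i1}(\tau E)=-\frac{r_i^2}{1+\sigma r_i}\cdot\frac{\tau^2}{1+\kappa_i\tau^2},\qquad(g_{i2}+g_{i3})(\tau E)=\frac{r_i^2}{\chi_i}\cdot\frac{\tau^2}{1+\kappa_i\tau^2}.\tag{4.5}$$

*Step 2: cancellation.* After all copies are eliminated, we are left with

$$\Phi_0(\Delta,T)+\varepsilon\sum_{i,h}a_{ih}g_{ih}(T),\qquad\Phi_0=\tfrac12\langle S+T,\Delta^T\Delta\rangle+\langle\operatorname{Diag}(\zeta)T,\Delta\rangle,\tag{4.6}$$

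where $\Delta$ ranges over the $\mathbb R^K$-part $\mathcal V_0$ of $\mathcal V$. Reading off the columns and using $\zeta_2=\zeta_3$ shows that

$$\operatorname{Diag}(\zeta)T\perp\mathcal V_0\iff T\in\mathbb RE.\tag{4.7}$$

Thus $\Phi_0$ and its gradient vanish on the line $\mathcal K=\{(0,\tau E)\}$.

At $\varepsilon=0$, this line is the entire kernel of the Hessian. Indeed, (3.4) makes $\Delta$ skew-symmetric and gives $\langle S,\Delta^T\Delta\rangle=0$. A skew-symmetric element of $\mathcal V_0$ is supported on the diagonal blocks $\{2,3\}$ and $\{4,\dots,K\}$, so $\langle S,\Delta^T\Delta\rangle=\|\Delta\|^2$. Hence $\Delta=0$, and (4.7) applies.

For small $\varepsilon$, we may therefore reduce (4.6) to $\mathcal K$. The result $\tilde\Phi$ is analytic in $(\tau,\varepsilon,a)$ and vanishes at $\tau=0$. It is even in $\tau$, because exchanging the indices $2$ and $3$ preserves (4.6) and sends $E$ to $-E$. The gradient of (4.6) on $\mathcal K$ is $O(\varepsilon)$, so (3.2) and (4.5) give

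$$\varepsilon^{-1}\tilde\Phi(\tau)=\sum_{i=1}^n\frac{\mu_i\tau^2}{1+\kappa_i\tau^2}+O(\varepsilon),\qquad\mu_i=r_i^2\Big(\frac{a_{i2}}{\chi_i}-\frac{a_{i1}}{1+\sigma r_i}\Big).$$

The left side extends analytically to $\varepsilon=0$. There its coefficients of $\tau^2,\dots,\tau^{2n}$ are $\sum_i\mu_i(-\kappa_i)^j$ for $j=0,\dots,n-1$. This Vandermonde system is invertible, and positive weights can produce any $\mu\in\mathbb R^n$. Choose the weights so that the coefficients are $(0,\dots,0,1)$. By the implicit function theorem, these values are retained for small $\varepsilon>0$ after a small change of the $a_{i1}$. Fixing such a choice, we have

$$\tilde\Phi(\tau)=\varepsilon\tau^{2n}+O(\tau^{2n+2}).$$

Consequently, the Hessian of $\Phi$ has nullity one. Undoing the reductions gives an analytic curve $(\Delta(\tau),T(\tau))$, whose velocity at $0$ spans the kernel, with

$$\Phi=\varepsilon\tau^{2n}+O(\tau^{2n+1}),\qquad\nabla\Phi=O(\tau^{2n-1}).\tag{4.8}$$

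The map $T\mapsto P(B^*T)$ is injective. By (4.7), its kernel lies in $\mathbb RE$, and the second column $b_1^*$ of $B^*E$ is not orthogonal to $v_2^{11}\in V_2$. It follows from (3.4) that $\dot\Delta(0)\ne0$. It also follows that $Q|_{\mathcal V}$ is a submersion at $0$. Since $Q(\Delta(\tau))=\nabla_T\Phi=O(\tau^{2n-1})$, projecting $\Delta(\tau)$ onto the analytic manifold $\{\Delta\in\mathcal V:Q(\Delta)=0\}$ moves it by $O(\tau^{2n-1})$. This changes $\Phi$ by $O(\tau^{4n-2})$ and preserves (4.8). We may thus assume that $B(\tau)=B^*+\Delta(\tau)\in\mathcal B$.

*Step 3: the data.* For $j\le3$ and $l\ne j$, we have $b_l^*\notin V_j$. Hence $W_j=V_j^\perp$ has a basis none of whose vectors is orthogonal to any $b_l^*$ with $l\ne j$. Take the vectors $x$ of these three bases as samples, with rows $\operatorname{sgn}(x^TB^*)$ in $A^*$, where $\operatorname{sgn}0=0$. By scaling them, we can make their contribution $J$ to $XA^*$ as small as we wish.

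For each $s\in\{-1,1\}^K$, add the sample

$$x_s=2^{-K}(B^*\xi_s-Js),\qquad(\xi_s)_j=s_j\prod_{l\ne j}(1+s_js_lS_{jl}),$$

with row $s^T$ in $A^*$. All factors in the product are positive, so $\operatorname{sgn}(B^{*T}x_s)=s$ when $J$ is small. Averaging over $s$ gives $2^{-K}\sum_s\xi_ss^T=S$ and $2^{-K}\sum_sss^T=I$. Thus $XA^*=B^*S$, and (2.2) holds. The samples orthogonal to $b_j^*$ form a basis of $W_j$, so $w=X(A-A^*)$ identifies $\mathcal A'$ with $\mathcal W$.

By (3.5), a tangent vector $(w,\Delta)$ lies in the kernel of the Hessian of $\psi$ exactly when $\Delta\in\mathcal V$ and $w=\Delta S+B^*T$ for some $T\in\mathbb S^K$. These vectors correspond bijectively to the solutions of (3.4), so the nullity is one.

Finally, define $A(\tau)$ by $w(\tau)=(I-P)(\Delta(\tau)S+B(\tau)T(\tau))$. Along this curve, $\psi=\Phi$ and $\|\nabla\psi\|\lesssim\|\nabla\mathcal L\|=\|\nabla\Phi\|$. The entries of $A^*$ in $\mathcal F$ are zero, so (4.8) gives (4.1) with $m=2n$. $\square$

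Combining Lemmas 4.1–4.3 yields the lower bounds.

**Theorem 4.4.** *The following statements hold.*

1. *Let $K=2$ and let $X$ be given by (4.4). For every admissible $(\alpha,\beta,\theta)$, some run of APAM satisfies $\|B^k-B^*\|\asymp k^{-1/2}$.*
2. *Let $K\ge3$ and $n\ge2$. There is a data matrix with $9n+K$ rows such that, for every admissible $(\alpha,\beta,\theta)$ with $\beta<2$, some run of APAM satisfies $\|B^k-B^*\|\asymp k^{-1/(2n-2)}$.*

*At the respective limits, $\Psi$ has no KŁ exponent below $3/4$ and $1-1/(2n)$.*

The last assertion follows from (4.1). Since $c>0$, it also holds for the customary one-sided KŁ inequality. Appending zero rows to $X$ extends the theorem to all larger dimensions. Moreover, replacing $(X,\alpha,\beta)$ by $(tX,\alpha/t,\beta/t)$ leaves the iterates unchanged. Every prescribed choice of $(\alpha,\beta,\theta)$ therefore has slow runs on small multiples of these matrices.

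Along both flat curves, the entries of $X^TB(\tau)$ in $\mathcal F$ remain zero, so $A(\tau)$ maximizes $H(\cdot,B(\tau))$. The same lower bounds on the exponent thus apply to (1.1) itself if stationarity is measured by the Clarke subdifferential. This is consistent with [19], where the limiting subdifferential permits only the signs $\pm1$ at such entries.

## 5. CONCLUSIONS

We showed that relaxing the signs in ℓ₁-PCA to a box preserves linear convergence on all instances only when $K=1$. For $K=2$, the worst-case rate of APAM is exactly $k^{-1/2}$. For each $K\ge3$, the exponent of the worst-case rate tends to zero polynomially in the dimension. Admissible extrapolation does not change these conclusions.

The slow runs start from special points and converge to saddle points, so they do not describe typical behavior. By Theorem 3.7, any run whose limit has a positive definite multiplier converges linearly. For $K\ge3$, our bounds leave open the exact power of $D$, which lies between $1$ and $O(K^4)$.

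## 6. REFERENCES

[1] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

[2] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka-Łojasiewicz inequality. *Mathematics of Operations Research*, 35(2):438–457, 2010.

[3] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[5] J. Carr. *Applications of Centre Manifold Theory*. Springer, 1981.

[6] Y. Chen, S. Pan, and A. Qi. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392, 2026.

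[7] D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Annales Polonici Mathematici*, 87:51–61, 2005.

[8] P. M. N. Feehan. On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half. *Calculus of Variations and Partial Differential Equations*, 59:87, 2020.

[9] B. Gao, X. Liu, X. Chen, and Y. Yuan. On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem. arXiv:1611.08781, 2016.

[10] D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.

[11] N. Kwak. Principal component analysis based on L1-norm maximization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 30(9):1672–1680, 2008.

[12] G. Li and T. K. Pong. Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Foundations of Computational Mathematics*, 18:1199–1232, 2018.

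[13] H. Liu, A. M.-C. So, and W. Wu. Quadratic optimization with orthogonality constraint: Explicit Łojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods. *Mathematical Programming*, 178:215–262, 2019.

[14] P. P. Markopoulos, G. N. Karystinos, and D. A. Pados. Optimal algorithms for L₁-subspace signal processing. *IEEE Transactions on Signal Processing*, 62(19):5046–5058, 2014.

[15] F. Nie, H. Huang, C. Ding, D. Luo, and H. Wang. Robust principal component analysis with non-greedy ℓ₁-norm maximization. In *Proceedings of IJCAI*, 2011.

[16] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. *Journal of Global Optimization*, 10:351–365, 1997.

[17] P. Solernó. Effective Łojasiewicz inequalities in semialgebraic geometry. *Applicable Algebra in Engineering, Communication and Computing*, 2:1–14, 1991.

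[18] P. Wang, H. Liu, and A. M.-C. So. Globally convergent accelerated proximal alternating maximization method for L1-principal component analysis. In *Proceedings of ICASSP*, 2019.

[19] P. Wang, H. Liu, and A. M.-C. So. Linear convergence of a proximal alternating minimization method with extrapolation for ℓ₁-norm principal component analysis. *SIAM Journal on Optimization*, 33(2):684–712, 2023.

[20] Y. Yang. On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for L₁-norm PCA. arXiv:2302.07712, 2023.

[21] P. Yu, G. Li, and T. K. Pong. Kurdyka-Łojasiewicz exponent via inf-projection. *Foundations of Computational Mathematics*, 22:1171–1217, 2022.
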